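# Forecasting Distributions with Any Class of Time Invariant Linear Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the cost of forecasting as well as the best member of an arbitrary class of linear filters, up to logarithmic factors and a factor four in the horizon. Each filter is time invariant and supplies the mean of a Gaussian forecast with fixed variance. The loss is logarithmic and the data are any real sequence. The filters need not be stable or invertible. The cost is governed by the Euclidean geometry of their cepstra. In particular, it is $o(T)$ over $T$ periods if and only if the cepstra have metric entropy $o(T)$ at every fixed scale. The same condition is necessary and sufficient when the model is correctly specified. For all convex combinations of exponential smoothers, the cost is asymptotic to $(\ln T)^3/(12\pi^2)$ in both settings.

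**Keywords:** Cepstrum, Exponential Smoothing, Forecast Combination, Linear Filter, Metric Entropy, Minimax Regret.

**JEL:** C53, C22, C14.

## 1 Introduction

This paper studies the price of not knowing which linear filter to use in a distribution forecast. The price is measured by the regret, i.e. the cumulated logarithmic loss in excess of that of the best filter with hindsight.

The choice of a filter is the main motivation of Sancetta (2005), who gives worst case bounds for finitely many experts and applies them to a grid of filters. That paper remarks that entropy conditions should allow a partial extension to uncountable classes. It also regards worst case bounds and probabilistic bounds (Yang, 2004) as complementary. This raises three questions. Which classes of filters can be competed with when nothing is assumed about the data? At what cost? How much lower is the cost if the model is true?

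We address these questions for every class of time invariant filters for the mean of a Gaussian forecast. The *cepstrum* of a filter with weights $w_1,w_2,\dots$ is the sequence of coefficients of the formal power series $\ln(1-\sum_jw_jz^j)$. We show that competing with a class of filters is as hard as competing with a set of nonrandom Gaussian mean vectors, namely the cepstra multiplied by $\sqrt T$. The comparison loses logarithmic factors and a factor four in the horizon. Its constants are absolute, and it covers unit roots, long memory, explosive roots and noninvertible moving averages. The logarithms are mild enough to give an exact criterion for sublinear regret, which turns out to be the same in the worst case and under correct specification.

Entropy bounds for the logarithmic loss have been studied by Cesa-Bianchi and Lugosi (2001), Bilodeau et al. (2020) and Jia et al. (2025). They require bounded loglikelihood ratios or finite alphabets, and they compare forecasts along worst case histories. On unbounded data, two distinct filters are infinitely far apart in this sense. Moreover, the matching lower bounds of Jia et al. (2025) allow nature to choose covariates, whereas a filter can only use past outcomes. The closest result is due to Mourtada (2023), who characterises the regret up to constants for any set of Gaussian forecasts whose means do not depend on the data. We use the same measures of complexity, and our contribution is to show that they govern forecasts which feed back on past observations.

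For dependent data there are results on particular families. These include regular parametric models (Rissanen, 1996), ARMA models and linear dynamical systems under other losses (Anava et al., 2013, Hazan et al., 2017, Marsden and Hazan, 2026), and logistic filters with a coefficient envelope (Aggarwal, 2026). Cepstral coordinates are classical (Bloomfield, 1973), as is the Fisher geometry of stable and invertible systems (Amari, 1987). Golubev et al. (2010) show that estimating a smooth positive spectral density is asymptotically equivalent to observing its logarithm in white noise. We are not aware of earlier two-sided regret bounds that hold for every class of filters.

Section 2 sets up the problem and Section 3 states the general bounds. Section 4 applies them, and obtains the exact leading term for combinations of exponential smoothers. Section 5 discusses what is not covered. Proofs are in the Appendix.

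### 1.1 Notation

The letter $K$ denotes an absolute positive constant, which may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\phi$ for the standard normal density on $\mathbb R^T$. The Gaussian width of a set $A$ is $\gamma(A):=\mathbb E\sup_{c\in A}\langle g,c\rangle$, where $g$ is standard normal.

For a formal power series $b=\sum_jb_jz^j$, put $|b|_N^2:=\sum_{j<N}b_j^2$. Let $[b]_N$ be the $N\times N$ lower triangular matrix with entries $b_{t-s}$. Subscripts are dropped when clear. Since $[b][b']=[bb']$, these matrices commute. A vector $c\in\mathbb R^{N-1}$ is identified with $\sum_{1\le j<N}c_jz^j$. For $x\in\mathbb R^T$, $\hat x(\omega):=\sum_tx_te^{it\omega}$, and $\oint f$ is the mean of $f$ over $[0,2\pi]$. Finally,
$$\Lambda_T(r):=\ln(e+T/r).$$

## 2 Background

Real numbers $x_1,\dots,x_T$ are revealed one at a time. Before seeing $x_t$, the forecaster issues a density $q_t$ of any form, and then loses $-\ln q_t(x_t)$. A strategy is therefore a joint density $q$ on $\mathbb R^T$. The experts satisfy the following.

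**Condition 1** *Each expert is a fixed real sequence $(w_j)_{j\ge1}$ and forecasts $x_t$ by the normal distribution with mean $\sum_{j<t}w_jx_{t-j}$ and variance one. The expert is identified with $a(z)=1-\sum_jw_jz^j$. The class $\mathcal A$ of experts is any nonempty set of such series.*

**Example 2** *Exponential smoothing has $w_j=(1-h)h^{j-1}$, so that $a(z)=(1-z)/(1-hz)$. For an ARMA recursion started at zero, $a$ is the autoregressive polynomial divided by the moving average polynomial.*

Expert $a$ has residuals $[a]x$ and joint density $p_a(x)=\phi([a]x)$. The worst case regret and its probabilistic counterpart are
$$R_T:=\inf_q\sup_{x\in\mathbb R^T}\sup_{a\in\mathcal A}\ln\frac{p_a(x)}{q(x)},\qquad \bar R_T:=\inf_q\sup_{a\in\mathcal A}\int p_a\ln\frac{p_a}{q}.$$
Clearly $\bar R_T\le R_T$, and both are nondecreasing in $T$. By Shtarkov (1987),
$$R_T=\ln\int\sup_{a\in\mathcal A}p_a(x)\,dx, \tag{1}$$
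and when this is finite the optimal $q$ is proportional to $\sup_ap_a$.

**Remark 3** *The unit variance plays no role in $R_T$. Since $\inf_a|[a]x|$ is homogeneous in $x$, the integral in (1) is the volume of $\{x:\inf_a|[a]x|<1\}$ divided by that of the unit ball. The same holds with any continuous decreasing radial density in place of $\phi$. Hence $R_T$ is unchanged if each expert estimates the scale from its own residuals $y_s$, and issues a Student forecast with $\nu+t-1$ degrees of freedom and squared scale $(\nu+\sum_{s<t}y_s^2)/(\nu+t-1)$, for a common $\nu>0$.*

**Remark 4** *The horizon need not be known. Take the optimal strategies for the horizons $2^k$, $k\ge1$, continue them arbitrarily, and pool them with prior weights $1/(k(k+1))$. The regret at every $T\ge2$ is then at most $R_{2T}+2\ln\log_2(4T)$.*

### 2.0.1 The Cepstrum

Write $\ln a=\sum_{j\ge1}c_jz^j$ as a formal series, so that no convergence is required. The vectors $(c_j)_{j<T}$ and $(w_j)_{j<T}$ determine each other. Define
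$$\mathcal C_T:=\{(c_1,\dots,c_{T-1}):a\in\mathcal A\}.$$
For $A\subset\mathbb R^{T-1}$, $R_T(A)$ denotes the regret for the class $\{e^c:c\in A\}$. The change of variables $x\mapsto[e^c]x$ has unit Jacobian, so (1) gives
$$R_T(A+c)=R_T(A),\qquad R_T\Big(\bigcup_{i=1}^MA_i\Big)\le\ln M+\max_iR_T(A_i). \tag{2}$$

## 3 The Bounds

The bounds use two measures of the size of $\mathcal C_T$.

**Notation 5** *$H_T(\varepsilon)$ is the logarithm of the least number of Euclidean balls of radius $\varepsilon$ that cover $\mathcal C_T$. Set*
$$E_T:=1+\inf_{\varepsilon>0}\{H_T(\varepsilon)+T\varepsilon^2\},\qquad G_T:=1+\inf\Big\{\ln M+\sqrt T\max_{i\le M}\gamma(A_i)\Big\},$$
*where the second infimum is over finite covers $A_1,\dots,A_M$ of $\mathcal C_T$. Infinite values are allowed.*

**Theorem 6** *Suppose Condition 1 holds and $T\ge2$. Put $D:=1+R_{4T}$ and $\bar D:=1+\bar R_{4T}$. Then,*
$$R_T\le K\,G_T\sqrt{\Lambda_T(G_T)},\qquad G_T\le K\,D\,\Lambda_T(D), \tag{3}$$
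$$\bar R_T\le K\,E_T\,\Lambda_T(E_T),\qquad E_T\le K\,\bar D\,\Lambda_T(\bar D). \tag{4}$$
*Moreover, for any cover $A_1,\dots,A_M$ of $\mathcal C_T$,*
$$R_T\le\ln M+K\sqrt{T\ln T}\,\max_i\gamma(A_i). \tag{5}$$

**Remark 7** *By Mourtada (2023, Theorem 4.2), $G_T$ is of the order of one plus the regret against the laws $N(\sqrt T\,c,I)$, $c\in\mathcal C_T$. Dudley's inequality gives*
$$G_T\le1+H_T(\varepsilon)+K\sqrt T\int_0^\varepsilon\sqrt{H_T(\delta)}\,d\delta .$$
*For example, if $H_T(\varepsilon)=O(\varepsilon^{-p})$ uniformly in $T$, with $0<p<2$, then $R_T=O(T^{p/(p+2)}\sqrt{\ln T})$.*

**Remark 8** *The upper bound rests on commutativity. If the residuals of the best filter were typically far from white under the least favourable law, a second filter would increase the likelihood. But applying a second filter only translates $\mathcal C_T$, which leaves (1) unchanged (Lemma 19). For the lower bound, the obstacle is that filters which are hard to tell apart can have exponentially distant cepstra. Such discrepancies come from a few zeros inside the unit disc, and these are cheap to encode (Lemma 23).*

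**Corollary 9** *For any fixed class satisfying Condition 1, the following are equivalent.*

*(i) $R_T=o(T)$.*

*(ii) One strategy, which does not know $T$, has regret $o(T)$ uniformly over real sequences.*

*(iii) $\bar R_T=o(T)$.*

*(iv) $H_T(\varepsilon)=o(T)$ for every $\varepsilon>0$.*

The next result bounds the cost of joining any autoregressive class with any moving average class.

**Corollary 10** *Suppose $\mathcal A$ and $\mathcal A'$ satisfy Condition 1. For $T\ge2$, the class $\{a/a':a\in\mathcal A,a'\in\mathcal A'\}$ has worst case regret at most*
$$K(\ln T)^{3/2}\big(1+R_{4T}(\mathcal A)+R_{4T}(\mathcal A')\big).$$

### 3.1 Limits to Improvement

The logarithms in (3) cannot both be removed.

**Proposition 11** *For each $T\ge3$ there are two classes satisfying Condition 1 whose cepstra are negatives of each other, such that one has $R_T\ge\frac18\ln T-K$ and the other has $R_{4T}\le4$.*

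The equivalence of (i) and (iii) fails without time invariance.

**Example 12** *Let $T$ be even and split $x$ into halves $x',x''$. Consider the filters with mean zero on the first half and mean vector $u\langle v,x'\rangle$ on the second, where $|u|,|v|\le1$. Taking $q=\phi$ gives $\bar R_T\le1/2$. However, (1) and Jensen's inequality give $R_T\ge\frac12\mathbb E\min(|x'|^2,|x''|^2)$ for standard normal $x$, and this is asymptotic to $T/4$.*

## 4 Illustration: The Price of Some Classes of Filters

**Example 13** *Take all weighted averages, i.e. $w_j\ge0$ and $\sum_jw_j=1$. From $c=-\sum_kw(z)^k/k$ we get $\sum_{j<T}|c_j|\le1+\ln T$. Hence, (5) with $M=1$ gives $R_T\le K\sqrt T(\ln T)^2$. If $w$ is supported on the lags in $[T/2,T)$, then $c_j=-w_j$ for $j<T$. Fix $\lfloor\sqrt T\rfloor$ disjoint pairs of such lags and spread the weight equally over one lag from each pair. The Varshamov–Gilbert bound gives $e^{\sqrt T/K}$ choices at mutual distance at least $T^{-1/4}/K$. So $E_T\ge\sqrt T/K$, and both $R_T$ and $\bar R_T$ are of order $\sqrt T$ up to logarithms.*

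**Example 14** *Take all real series $a=\prod_{i\le p}(1-\alpha_iz)/\prod_{i\le q}(1-\alpha_i'z)$ with $|\alpha_i|,|\alpha_i'|\le1$, where $1\le p+q\le T$. Each $c_j$ is 1-Lipschitz in each $\alpha_i$ and $\alpha'_i$. Splitting the disc into $KT^6$ pieces of diameter $T^{-3}$ and using (5) gives $R_T\le K(p+q)\ln T$. Repeated unit roots are allowed in both polynomials.*

**Example 15** *Take $a=1-\rho z$ with $\rho\in[1,2]$. Then $c_j=-\rho^j/j$, so $H_T(1)$ grows linearly. Sublinear regret is impossible, although there is only one parameter. The same holds for $a=1/(1-\rho z)$.*

### 4.1 Combining Exponential Smoothers

The empirical study in Sancetta (2005) uses six smoothing constants for the mean. We allow all constants and all ways of averaging the resulting means:
$$w_j=\int_0^1(1-h)h^{j-1}\,\nu(dh),\qquad\nu\text{ a probability measure on }[0,1]. \tag{6}$$

**Theorem 16** *Under Condition 1, for the class (6), as $T\to\infty$,*
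$$R_T\sim\bar R_T\sim\frac{(\ln T)^3}{12\pi^2}.$$

**Remark 17** *For this infinite dimensional class, knowing that the model is true gains nothing to first order. The fact that geometric sequences lie close to a space of small dimension underlies spectral filtering (Hazan et al., 2017). The calculation behind the constant is akin to the eigenvalue asymptotics for Hankel matrices in Widom (1966).*

## 5 Final Remarks

The results identify what can be achieved, and do not provide a fast algorithm. The optimal strategy in (1) involves high dimensional integrals.

The two inequalities in (3) together lose at most $(\ln T)^{3/2}$, while Proposition 11 only shows that $\ln T$ must be lost. We do not know the exact power.

Filters for the variance, filters whose weights depend on the data, and shifts between filters are not covered. They lack the commutativity used in the proofs, and Example 12 shows that the conclusions can then fail. For finitely many such experts, the bounds of Sancetta (2005) remain available.

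## A Proofs

We use the Sudakov minoration, the Sudakov–Fernique comparison and the contraction principle for random signs (Ledoux and Talagrand, 1991, Chapters 3 and 4). We also use three elementary facts.

First, by Bernstein's inequality, the supremum of the modulus of a trigonometric polynomial of degree less than $N$ is at most twice its maximum over $8N$ equally spaced points.

Second, $\ln\binom{n+m}{m}\le m\ln(e+en/m)$. The quantity $r\Lambda_N(r)$ increases with $r$, and changes by a bounded factor when $r$ or $N$ does.

Third, let $f$ be a strictly positive even trigonometric polynomial. The Fejér–Riesz theorem gives a real polynomial $b$ with $|b(e^{i\omega})|^2=f(\omega)$, $b_0>0$ and no zeros in the unit disc. It satisfies
$$\ln b_0=\tfrac12\oint\ln f,\qquad|[b]x|^2\le\oint f|\hat x|^2, \tag{7}$$
where the inequality holds because $[b]x$ is a truncated convolution.

### A.1 Theorem 6

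The first lemma combines generic chaining for mixed tails (Talagrand, 2014, Theorem 2.2.23) with the matching lower bound for exponential processes (Talagrand, 1994).

**Lemma 18** *Let $V\subset\mathbb R^m$ be finite and contain $0$. Suppose $X_0=0$ and*
$$\mathbb Ee^{\lambda(X_v-X_{v'})}\le e^{\lambda^2|v-v'|^2}\quad\text{whenever }v,v'\in V,\ |\lambda|\max_k|v_k-v_k'|\le1/8.$$
*Then $\mathbb E\max_VX_v\le K\,\mathbb E\max_V\langle\xi,v\rangle$, where the $\xi_k$ are independent standard Laplace variables.*

**Lemma 19** *Let $\mathcal A$ be finite, let $X$ have density $\max_ap_a/S$, where $S=\int\max_ap_a$, and let $\hat a(x)$ be a measurable maximiser. Put $Y=[\hat a(X)]X$. For any $u\in\mathbb R^{T-1}$ with $\sup_\omega|\operatorname{Re}u(e^{i\omega})|\le1/4$,*
$$\mathbb E\exp\langle Y,[u]Y\rangle\le\exp(T|u|^2).$$

**Proof.** Apply (7) to $f=1-2\operatorname{Re}u$. This gives $|[b]y|^2\le|y|^2-2\langle y,[u]y\rangle$. Hence, by commutativity,
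$$\mathbb Ee^{\langle Y,[u]Y\rangle}\le\frac1S\int\phi([b][\hat a(x)]x)\,dx\le\frac1S\int\max_a\phi([a][b]x)\,dx=b_0^{-T}.$$
Now use $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$, together with $\oint\operatorname{Re}u=0$ and $\oint(2\operatorname{Re}u)^2=2|u|^2$. ■

The next lemma plays the role that the inequality of McMullen (1991) has for nonrandom means.

**Lemma 20** *If $A\subset\mathbb R^{T-1}$ has diameter at most $\rho$, then for any $\ell>0$,*
$$R_T(A)\le K\big(\sqrt{T\ell}\,\gamma(A)+T\rho e^{-\ell/2}\big).$$

**Proof.** By (2), continuity and monotone convergence, we can take $A$ finite and containing $0$. For $\theta\in[0,1]$, set $S(\theta)=\int\max_{c\in A}p_{\exp(\theta c)}$. The densities and their derivatives in $\theta$ have a common integrable bound, so $S$ is Lipschitz.

Fix $\theta$, and let $\hat c(x)$ and $Y$ be the maximiser and the residual of Lemma 19 for the class $\{e^{\theta c}\}$. For $\delta>0$, $S(\theta-\delta)\ge\int p_{\exp((\theta-\delta)\hat c(x))}(x)dx$, with equality at $\delta=0$. Therefore, wherever $S$ is differentiable,
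$$(\ln S)'(\theta)\le\mathbb E\big(-\langle Y,[\hat c]Y\rangle\big)\le\mathbb E\max_{c\in A}\big(-\langle Y,[c]Y\rangle\big).$$
Let $Fc\in\mathbb R^{8T}$ list the values of $\operatorname{Re}c$ at the $8T$-th roots of unity. Then $|Fc|^2=4T|c|^2$ and $\sup|\operatorname{Re}c|\le2\max_k|(Fc)_k|$. By Lemmata 18 and 19, the last expectation is at most $K\,\mathbb E\max_A\langle\xi,Fc\rangle$. Since $S(0)=1$, the same bound holds for $R_T(A)=\ln S(1)$.

Write $\xi_k=g_k\sqrt{2U_k}$ with independent standard normal $g_k$ and standard exponential $U_k$. Split $\sqrt{2U_k}$ into its minimum with $\sqrt{2\ell}$ and a remainder. By Sudakov–Fernique, the first part contributes at most $\sqrt{2\ell}\cdot2\sqrt T\gamma(A)$. The remainder has second moment at most $2e^{-\ell}$. By Cauchy–Schwarz, it contributes at most $2\sqrt T\rho\,(16Te^{-\ell})^{1/2}$. ■

For the lower bounds, define $\beta_T(a,a'):=-\ln\int\sqrt{p_ap_{a'}}$. The next argument is standard (e.g. Haussler and Opper, 1997).

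**Lemma 21** *If $\mathcal A$ has $M$ members with pairwise $\beta_T\ge\ln M$, then $\bar R_T\ge\ln M-\ln4$.*

**Proof.** Let $p_1,\dots,p_M$ be their densities. The average divergence from $q$ is minimised by the uniform mixture, where it equals $\ln M-M^{-1}\sum_i\mathbb E_i\ln\sum_kp_k/p_i$. By Jensen's inequality,
$$\mathbb E_i\ln\sum_kp_k/p_i\le2\,\mathbb E_i\ln\sum_k\sqrt{p_k/p_i}\le2\ln2.\qquad■$$

**Lemma 22** *Suppose $T\ge2N$. For any $a,a'$ there are real polynomials $P,P'$ of degree less than $N$, with constant term one, such that*
$$a/a'=P'/P\pmod{z^N},\qquad\tfrac12(|P|^2+|P'|^2)\le\exp\{2\beta_T(a,a')/N\}.$$

**Proof.** The covariance matrices $\Sigma,\Sigma'$ of $p_a,p_{a'}$ have determinant one. Hence,
$$e^{2\beta_T}=\det\frac{\Sigma+\Sigma'}2=\prod_{t\le T}\sigma_t^2,$$
where $\sigma_t^2$ are the one step prediction variances for the covariance $(\Sigma+\Sigma')/2$. Explicitly,
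$$\sigma_t^2=\min_{b:\,b_0=1}\tfrac12\big(|b/a|_t^2+|b/a'|_t^2\big).$$
These numbers are nondecreasing and at least one, so $\sigma_N^2\le e^{2\beta_T/N}$. Take the minimiser $b$ at $t=N$, and let $P,P'$ be the truncations of $b/a,b/a'$. ■

**Lemma 23** *For $D\ge1$, let $\mathcal B\subset\mathbb R^{N-1}$ be the set of cepstra of real polynomials $P$ with $P(0)=1$ and $|P|^2\le e^{D/N}$. Then $\mathcal B$ can be covered by $\exp\{KD\Lambda_N(D)\}$ balls of radius $K\sqrt{D/N}$.*

**Proof.** We work in $\mathbb C^{N-1}$ and take real parts at the end. Put $\eta=D/N$, $f=2\ln|P(e^{i\omega})|-\eta$ and $\mathbf e(z)=(z^j)_{1\le j<N}$. Let $e^{-s_l+i\theta_l}$ be the zeros of $P$ in the open unit disc. The cepstrum of $P$ is
$$c=\oint f(\omega)\,\mathbf e(e^{-i\omega})+\sum_lZ(s_l,\theta_l), \tag{8}$$
where
$$Z(s,\theta):=\Big(e^{-ij\theta}\,\frac{e^{-js}-e^{js}}j\Big)_j=-\int_{-s}^s\mathbf e(e^{r-i\theta})\,dr.$$
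This is the Poisson–Jensen formula, and it can be checked on each factor $1-z/\alpha$ of $P$. By Jensen's formula and concavity of the logarithm,
$$0\le\sum_ls_l=\oint\ln|P|\le\eta/2.$$

Define $\|v\|_*:=\sup|\sum_jv_jr_j|$ over polynomials $r=\sum_{1\le j<N}r_jz^j$ bounded by one on the unit circle. By the maximum principle, $\|\mathbf e(z)\|_*\le\max(1,|z|^N)$.

*The integral in (8).* Since $\oint e^f\le1$ and $\oint f\ge-\eta$, we have $\oint(e^f-1-f)\le\eta$. Also, $e^y-1-y\ge\frac13\min(y^2,|y|)$. By Bessel's inequality, the region $|f|\le1$ contributes a vector of Euclidean norm at most $\sqrt{3\eta}$. The region $|f|>1$ contributes a vector with $\|\cdot\|_*\le3\eta$.

*Zeros with $s_l\le1/N$.* Each has $\|Z\|_*\le2es_l$, so their sum has $\|\cdot\|_*\le e\eta$.

*Zeros with $s_l>1/N$.* There are at most $D/2$ of them. Assign to each the level $k=\lceil Ns_l\rceil\ge2$, so that the levels sum to at most $D$. Round $s_l$ and $\theta_l\in[0,2\pi)$ down to multiples of $e^{-k}/N$. For $0\le s\le k/N$, both partial derivatives of $Z$ have $\|\cdot\|_*\le2e^k$. Each rounding error is thus at most $4/N$ in this norm, and their sum is at most $2\eta$.

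There are at most $Ne^{4k}$ grid points of level $k$. For $0<\tau<e^{-4}$, the number of multisets of grid points with total level at most $D$ is bounded by
$$\tau^{-D}\prod_{k\ge2}(1-\tau^k)^{-Ne^{4k}}.$$
With $\tau=e^{-5}\min(1,\eta)$, its logarithm is at most $KD\Lambda_N(D)$.

It remains to cover the set $\{\|v\|_*\le8\eta\}$. By Bernstein's inequality and duality, it lies in the convex hull of the $32N$ vectors $32\eta\,i^k\mathbf e(\zeta)$, where $\zeta^{8N}=1$ and $0\le k\le3$. Each has Euclidean norm at most $32\eta\sqrt N$. Following Maurey's argument, represent $v$ as the mean of a random vertex and average $m=\lceil D\rceil$ independent copies. Some such average is within $32\eta\sqrt{N/m}\le32\sqrt\eta$ of $v$. There are at most $\binom{32N+m}m\le\exp\{KD\Lambda_N(D)\}$ averages. ■

**Lemma 24** *If $1+\bar R_{2N}\le D<\infty$, then $\mathcal C_N$ can be covered by $\exp\{KD\Lambda_N(D)\}$ balls of radius $K\sqrt{D/N}$.*

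**Proof.** By Lemma 21, a subset of $\mathcal A$ with pairwise $\beta_{2N}>D+2$ has fewer than $\lceil e^{D+1}\rceil$ members. Take a maximal one. Every $a$ has $\beta_{2N}(a,a')\le D+2$ for some member $a'$. Lemma 22 gives $\ln a-\ln a'=\ln P'-\ln P$ modulo $z^N$. Since $|P|,|P'|\ge1$, both $|P|^2$ and $|P'|^2$ are at most $2e^{2(D+2)/N}-1\le e^{4(D+2)/N}$. Apply Lemma 23 to each of them. ■

Call $A\subset\mathbb R^{N-1}$ a *$D$-cell* if $N|c-c'|^2\le D$ and $\|[c-c']_N\|\le1/4$ for all $c,c'\in A$.

**Lemma 25** *For $D\ge1$, a subset of $\mathbb R^{N-1}$ of diameter at most $\sqrt{D/N}$ can be split into $\exp\{KD\Lambda_N(D)\}$ or fewer $D$-cells.*

**Proof.** Translate the set so that it contains $0$. Then $\sum_\zeta|c(\zeta)|^2\le2D$, where $\zeta$ runs over the $2N$-th roots of unity. Round the real and imaginary parts of $12c(\zeta)$ towards zero. The result is a vector in $\mathbb Z^{4N}$ with $\ell_1$ norm at most $m=\lceil288D\rceil$, and there are at most $\binom{8N+m}m$ such vectors. If $c,c'$ give the same vector, then $\max_\zeta|c(\zeta)-c'(\zeta)|\le1/4$. This maximum is the norm of a circulant matrix that has $[c-c']_N$ as a submatrix. ■

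**Lemma 26** *Suppose $\|[c]_N\|,\|[c']_N\|\le1/4$, and put $u=e^c-1$, $u'=e^{c'}-1$. Then $\|[u]_N\|\le1/2$ and, for $n\le N$,*
$$\tfrac12|c-c'|_n\le|u-u'|_n\le2|c-c'|_n.$$

**Proof.** We have $u-u'=b\cdot(c-c')$, where $b=\int_0^1e^{\theta c+(1-\theta)c'}d\theta$. Both $\|[b]_n-I\|$ and $\|[u]_N\|$ are at most $e^{1/4}-1<1/2$. ■

**Lemma 27** *Let $N=2T$ and $D\ge1$. If $A\subset\mathbb R^{N-1}$ is a $D$-cell and $A'$ is its projection on the first $T-1$ coordinates, then*
$$\sqrt T\,\gamma(A')\le K\sqrt{\Lambda_N(D)}\,\big(R_N(A)+D\big).$$

**Proof.** Translate so that $0\in A$, and put $u=e^c-1$. By Lemma 26, $N|u|_N^2\le4D$. For standard normal $x\in\mathbb R^N$, (1) and Jensen's inequality give
$$R_N(A)\ge\mathbb E\sup_u\big(-\langle x,[u]x\rangle-\tfrac12|[u]x|^2\big). \tag{9}$$
For $0\le k\le N$, let $\Pi_k$ project on the span of $(\cos(\pi kt/N))_t$ and $(\sin(\pi kt/N))_t$. Its rank $d_k$ is one or two, and
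$$\operatorname{tr}([u]\Pi_k)=d_kv_k(u),\qquad v_k(u):=\sum_{j<N}(1-j/N)u_j\cos(\pi kj/N).$$

Restrict $k$ to one parity, so that the projections are mutually orthogonal. Let $\epsilon_k=1$ if $|\Pi_kx|^2$ is below its median, and $\epsilon_k=-1$ otherwise. These are independent uniform signs. By rotation invariance,
$$\mathbb E(xx^\top\mid\epsilon)=I-\sum_k\lambda_k\epsilon_k\Pi_k\preceq2I,$$
where $\lambda_k\in(0,1)$ depends only on $d_k$. Take conditional expectations inside the supremum in (9). Since $\operatorname{tr}[u]=0$ and $\|[u]\|_F^2\le4D$,
$$\mathbb E\sup_u\sum_k\lambda_kd_k\epsilon_kv_k(u)\le R_N(A)+4D.$$
Applying the contraction principle and adding the two parities, we obtain, for independent signs,
$$\mathbb E\sup_u\sum_{k=0}^N\epsilon_kv_k(u)\le K(R_N(A)+D).$$

Parseval's identity on $2N$ points gives $\frac N8|u|_T^2\le|v(u)|^2\le N|u|_N^2$ for any $u$ without constant term. Write standard normals as $g_k=\epsilon_k|g_k|$ and split $|g_k|$ at $\tau=\sqrt{2\Lambda_N(D)}$. We have $\mathbb E(|g_k|-\tau)_+^2\le e^{-\tau^2/2}\le D/N$. Contraction and Cauchy–Schwarz then yield
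$$\mathbb E\sup_u\langle g,v(u)\rangle\le K\tau(R_N(A)+D)+3D.$$
Finally, $|v(u)-v(u')|^2\ge\frac T{16}|c-c'|_T^2$ by linearity and Lemma 26. The result follows by Sudakov–Fernique. ■

**Proof of Theorem 6.** In each inequality we can assume that the right side is finite. Any set $A$ has diameter at most $\sqrt{2\pi}\gamma(A)$. Hence, (5) follows from (2) and Lemma 20 with $\ell=\ln T$.

For the first part of (3), cover $\mathcal C_T$ by at most $e^{G_T}$ sets of width at most $G_T/\sqrt T$. By the Sudakov minoration, each splits into at most $e^{KG_T}$ sets of diameter at most $\sqrt{G_T/T}$. Apply (2) and Lemma 20 with $\ell=\Lambda_T(G_T)$.

For the second part of (3), apply Lemmata 24 and 25 with $N=2T$. They split $\mathcal C_N$ into $\exp\{KD\Lambda_T(D)\}$ or fewer $KD$-cells, each with $R_N(A)\le D$. The projections of the cells cover $\mathcal C_T$, and Lemma 27 bounds their widths.

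The second part of (4) is Lemma 24 with $N=T$. For the first, Lemma 25 splits $\mathcal C_T$ into $\exp\{KE_T\Lambda_T(E_T)\}$ or fewer $4E_T$-cells. For $a,a'$ in the same cell, Lemma 26 gives
$$\int p_a\ln(p_a/p_{a'})=\tfrac12\|[a'/a-1]\|_F^2\le KE_T.$$
As in Yang and Barron (1999), let $q$ be the uniform mixture of one density from each cell. ■

### A.2 Corollaries 9 and 10 and Proposition 11

**Proof of Corollary 9.** Remark 4 shows that (i) and (ii) are equivalent, and (i) implies (iii). If $r=o(T)$, then $r\Lambda_T(r)=o(T)$. Hence, (iii) and (4) give $E_T=o(T)$. There are then $\varepsilon_T\to0$ with $H_T(\varepsilon_T)=o(T)$, which implies (iv). Finally, $G_T\le1+H_T(\varepsilon)+\varepsilon T$ for every $\varepsilon$. So (iv) gives $G_T=o(T)$, and (3) gives (i). ■

**Proof of Corollary 10.** The cepstra of the ratios form the set $\mathcal C_T-\mathcal C_T'$. Since $\gamma(A-A')=\gamma(A)+\gamma(A')$, its $G_T$ is at most the sum of those of the two classes. Apply both parts of (3). ■

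**Proof of Proposition 11.** Let $\mathcal A$ consist of the real polynomials with $a_0=1$ that are bounded by $e^{1/T}$ on the unit circle. The second class consists of their reciprocals. Since $\|[a]\|\le e^{1/T}$, we have $p_{1/a}(x)\le\phi(e^{-1/T}x)$. In dimension $4T$ this integrates to $e^4$.

For the first class, let
$$f_\theta(\omega)=\frac1T\sum_{|j|<T}(1-|j|/T)\cos(j\theta)e^{ij\omega}.$$
This has values in $[0,1]$ and mean $1/T$. Apply (7) to $1-f_\theta/2$. Then $b_0^2\ge e^{-1/T}$, so $a=b/b_0\in\mathcal A$. The matrix $(1-2|s-t|/T)_{s,t}$ is positive semidefinite, being the second moment matrix of the signs of $t-U$ for $U$ uniform on $[0,T]$. Hence $\oint f_\theta|\hat x|^2\ge|\hat x(\theta)|^2/(2T)$, and
$$\ln\frac{p_a(x)}{\phi(x)}\ge\frac{|\hat x(\theta)|^2}{8T}-\frac{e^{1/T}-1}2|x|^2.$$
For standard normal $x$, the values $|\hat x(\theta)|^2/T$ at the Fourier frequencies in $(0,\pi)$ are independent standard exponentials. Their expected maximum is at least $\ln T-K$. Conclude by (1) and Jensen's inequality. ■

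### A.3 Theorem 16

Put $L=\ln T$ and $\kappa(v)=-\ln\tanh(|v|/2)$. On $(0,\infty)$, $\kappa$ is convex and decreasing, and $\int_{\mathbb R}\kappa=\pi^2/2$. For distinct nodes $v_1,\dots,v_d\ge0$, define
$$\Phi_L:=\sum_i(L-v_i)-\sum_{i\ne l}\kappa(v_i-v_l).$$

**Lemma 28** *The supremum of $\Phi_L$ over finite sets of nodes is asymptotic to $L^3/(6\pi^2)$. This value is attained asymptotically by $O(L^2)$ nodes in $[0,L-\sqrt L]$ with gaps of at least $1/L$.*

**Proof.** We have $\kappa(v)=\int_0^\infty(r-|v|)_+\kappa''(r)dr$. Restricting $r$ to $[1/m,m]$ gives a bounded positive definite function $0\le\kappa_m\le\kappa$, supported on $[-m,m]$. Its integral $I_m$ tends to $\pi^2/2$.

Put $L'=L+\kappa_m(0)$ and $\mu=\sum_i\delta_{v_i}$. Let $\rho(v)=(L'-v)_+/(2I_m)$ for $v\ge-m$, and zero otherwise. Then $2(\kappa_m*\rho)(v)\ge L'-v$ for $v\ge0$. By positive definiteness,
$$\Phi_L\le2\langle\mu,\kappa_m*\rho\rangle-\langle\mu,\kappa_m*\mu\rangle\le\langle\rho,\kappa_m*\rho\rangle\le I_m\int\rho^2=\frac{(L'+m)^3}{12I_m}.$$
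Let $L\to\infty$ and then $m\to\infty$.

Conversely, for $1\le k\le\sqrt L-1$, fill the block $[(k-1)\sqrt L,k\sqrt L)$ with nodes at spacing $1/\rho_k$, where $\rho_k=(L-k\sqrt L)/\pi^2$. Drop the last node of each block. A node in block $k$ has $L-v_i\ge\pi^2\rho_k$, and its interactions within the block total at most $2\sum_{n\ge1}\kappa(n/\rho_k)\le\pi^2\rho_k/2$. The interactions across any one boundary total at most $2\sum_{n\ge1}n\kappa(n/L)=O(L^2)$. Therefore,
$$\Phi_L\ge\frac{\pi^2}2\sqrt L\sum_k\rho_k^2-O(L^{5/2})=\frac{L^3}{6\pi^2}-O(L^{5/2}).\qquad■$$

**Proof of Theorem 16.** For (6), $a(z)=(1-z)\int(1-hz)^{-1}\nu(dh)$. By the Markov–Krein correspondence (Krein and Nudelman, 1977), the cepstra are exactly
$$c_j=-\frac1j+\int_0^1h^{j-1}\chi(h)\,dh,\qquad0\le\chi\le1.$$
Indeed, if $\nu$ has atoms $0=h_0<\dots<h_n$, then $a(z)/(1-z)=\prod_{i\ge1}(1-h_i'z)/(1-h_iz)$ with $h_{i-1}<h_i'<h_i$, and every such interlacing occurs. This gives the indicator $\chi$ of $\bigcup_i[h_i',h_i]$. The general case follows by weak limits.

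Substitute $h=\tanh(v/2)$. Up to a translation, the vectors $\sqrt T\,c\in\ell_2$ form the set
$$\mathcal Z=\Big\{\int_0^\infty\chi(v)\varphi_v\,dv:0\le\chi\le1\Big\},\qquad\varphi_v:=\frac{\sqrt T}2(1-h^2)(h^{j-1})_{j\ge1}.$$
Here $|\varphi_v|^2=\frac T4\operatorname{sech}^2(v/2)\in[e^{L-v}/4,e^{L-v}]$ and $\langle\varphi_v,\varphi_{v'}\rangle=|\varphi_v||\varphi_{v'}|\operatorname{sech}\frac{v-v'}2$. Cauchy's determinant gives
$$\det\big(\langle\varphi_{v_i'},\varphi_{v_l}\rangle\big)=\prod_i|\varphi_{v_i'}||\varphi_{v_i}|\;\frac{\prod_{i<l}\sinh\frac{v_l'-v_i'}2\sinh\frac{v_l-v_i}2}{\prod_{i,l}\cosh\frac{v_i'-v_l}2}. \tag{10}$$
In particular, the volume $\Delta$ spanned by $\varphi_{v_1},\dots,\varphi_{v_d}$ satisfies
$$\Phi_L-d\ln4\le2\ln\Delta\le\Phi_L. \tag{11}$$

*Upper bound.* Choose $v_1,v_2,\dots$ successively to maximise the distance $\sigma_i$ of $\varphi_{v_i}$ from the span of its predecessors. The $\sigma_i$ are nonincreasing. If $\sigma_d>1$, then $\Delta=\prod_{i\le d}\sigma_i>1$, and (11) gives $dL\le\Phi_L+dL=\Phi_{2L}=O(L^3)$. So the number $d$ of $\sigma_i$ exceeding one is $O(L^2)$.

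Orthonormalise the first $d$ vectors. On $\mathcal Z$, the $i$-th coordinate is at most $\int\min(\sigma_i,|\varphi_v|)dv\le(L+2)\sigma_i$ in absolute value. Splitting each range into unit intervals partitions $\mathcal Z$ into $M$ sets, where
$$\ln M\le\ln\Delta+O(d\ln L)\le(1+o(1))\frac{L^3}{12\pi^2}.$$
The component of $\varphi_v$ orthogonal to these coordinates has norm at most $\min(1,|\varphi_v|)$, which integrates to at most $L+2$. Each of the $M$ sets, truncated to $T-1$ lags, therefore has Gaussian width at most $d+L+2$. By (5), $R_T\le\ln M+O(L^{5/2})$.

*Lower bound.* Take the nodes of Lemma 28. Put $\delta=L^{-5}$ and $\psi_i=\delta^{-1}\int_{v_i}^{v_i+\delta}\varphi_v\,dv$. As each $v_i'$ ranges over $[v_i,v_i+\delta]$, the determinant (10) stays positive and its logarithm changes by $O(d^2L\delta)=O(1)$. By multilinearity, $\det(\langle\psi_i,\varphi_{v_l}\rangle)\ge\Delta^2/K$. Hence the $\psi_i$ span a volume of at least $\Delta/K$.

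The set $\mathcal Z$ contains the parallelepiped with edges $\delta\psi_i$. By comparing volumes, a maximal $L^2$-separated subset of it has $M$ points, where
$$\ln M\ge\ln\Delta-O(d\ln L)\ge(1-o(1))\frac{L^3}{12\pi^2}.$$
Discard points if necessary, so that $\ln M\le L^3$.

Let $a,a'$ correspond to two of these points, and put $N=\lfloor T/2\rfloor$. Since $h\le1-e^{-v}$ and $v\le L-\sqrt L+\delta$, the lags $j\ge N$ contribute $o(1)$ to their distance. Thus $\sqrt T|c-c'|_N\ge L^2/2$ for large $T$. Also, $dh/(1-h)\le dv$, so $\|[c-c']\|\le\sum_j|c_j-c_j'|\le d\delta=o(1)$. By Lemma 26, $u=a/a'-1$ satisfies $\|[u]_N\|\le1/2$ and $T|u|_N^2\ge L^4/16$.

With $P,P'$ from Lemma 22, $u=(P'-1)-(1+u)(P-1)$ modulo $z^N$. Therefore,
$$|u|_N^2\le5\big(|P-1|^2+|P'-1|^2\big)\le10\big(e^{2\beta_T(a,a')/N}-1\big).$$
It follows that $\beta_T(a,a')\ge L^4/K\ge\ln M$ for large $T$. Lemma 21 gives $\bar R_T\ge\ln M-\ln4$, and $\bar R_T\le R_T$ completes the proof. ■
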